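\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\N}{\mathcal{N}}

\title{How Many Upcrossing Densities Fix the First Passage Time Law\\ of a Stationary Gaussian Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by decoupling approximations, which rebuild all joint densities of threshold upcrossings from the first two, we ask at which order a decoupling can be exact. We consider differentiable stationary Gaussian processes with decaying correlations and a threshold above the mean. Among those with infinite sixth spectral moment, which include the linear oscillator driven by white or Ornstein--Uhlenbeck noise, the first three densities determine the normalised threshold and the correlation function. They therefore determine all higher densities and the first passage time law. The first two do not. For the white noise oscillator, with friction outside a discrete set of underdamped values, we construct a one-parameter family of Gaussian models having exactly its Rice frequency and its pair density at every lag. In a second family, with thresholds close to the mean, the first two densities are again constant, while the exponential decay rate of the survival probability is positive and becomes arbitrarily small.
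\end{abstract}

\section{Introduction}

For a differentiable random process $x(t)$ started below a level $x_b$, the first passage time (FPT) is the time of its first upcrossing of that level. Following Rice \cite{Rice}, its density ${\cal F}(T)$ is written as a series involving the joint densities $n_p(t_1,\dots,t_p)$ of $p=1,2,\dots$ upcrossings. Only the first few of these can be computed in practice. Stratonovich \cite{Strat} therefore closed the hierarchy by expressing all $n_p$ approximately through $n_1$ and $n_2$.

Verechtchaguina, Sokolov and Schimansky-Geier \cite{VSS1,VSS2} showed that this decoupling reproduces even the multimodal FPT densities of a noisy oscillator. At long times it predicts a decay $e^{-\kappa T}$ with $\kappa\approx n_0(1+\frac12 n_0\tau_{cor})$. Here $n_0$ is the stationary upcrossing rate, and $\tau_{cor}$ is the integral over all lags of the stationary correlation coefficient $R=1-n_2/n_0^2$. The method has since been applied to driven neurons \cite{Schw} and to excursion sets in cosmology \cite{Nik,Noor}.

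For a general point process no such closure can be exact. A stationary Gaussian process, however, is described by one function of the lag, and $n_2$ is also one function of the lag. It is thus conceivable that the Stratonovich formula approximates an exact relation. Do $n_1$ and $n_2$ determine the higher densities and the FPT law of a Gaussian process? If not, does any finite number of the $n_p$?

To our knowledge these questions have not been considered. The direct problem, finding $n_2$ from the correlation function, is well studied for threshold neurons \cite{Burak,Tchum}. Rawat \textit{et al.} \cite{Rawat} give a closed formula at arbitrary level and propose second order crossing statistics for parameter estimation and model selection. The closest inverse results use other data. The arcsine law \cite{VV} recovers the correlation function from the clipped signal, which requires the downcrossings as well. Calabi rigidity \cite{Sodin} recovers the law of the zeros of a complex Gaussian analytic function from their mean density, and it rests on holomorphy.

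We first read Rice's formula for $n_2$ as a differential equation for the correlation function. We then prove that the hierarchy closes exactly at third order, provided the correlations decay, the threshold lies above the mean and the sixth spectral moment is infinite (Theorem 1). Finally we show that second order is not enough. It fails for the white noise oscillator, apart from a discrete set of frictions (Theorem 2). For low thresholds it can fail to fix $\kappa$ within any constant factor (Theorem 3).

\section{Level crossings and pair densities}

We measure $x$ from its mean in units of its standard deviation. A \emph{model} $(r,b)$ consists of a threshold $b>0$ and a stationary Gaussian process with $C^1$ paths and correlation function
\[
r(t)=\int\cos\omega t\,\Lambda(d\omega),\qquad r(0)=1,\qquad r(t)\to0\quad(t\to\infty).
\]
We write $\lambda_j=\int\omega^j\Lambda(d\omega)$ and $\lambda=\lambda_2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $c,C$ denote positive constants.

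Since $r'$ and $r''$ are uniformly continuous, they also tend to zero. The measure $\Lambda$ has no atoms, while a nontrivial exponential polynomial has only countably many zeros. Hence the values of $x$ and of its existing mean square derivatives at distinct times have a nondegenerate joint density $P$. The upcrossing densities are
\begin{equation}\label{np}
n_p(t_1,\dots,t_p)=\int_0^\infty\! dv_1\cdots\int_0^\infty\! dv_p\;v_1\cdots v_p\,P(b,v_1,t_1;\dots;b,v_p,t_p).
\end{equation}
In particular $n_1$ is the Rice frequency $n_0=\sqrt\lambda\,e^{-b^2/2}/2\pi$. We abbreviate $n_2(t)=n_2(0,t)$.

For $t>0$ put $r=\cos\theta$ with $0<\theta<\pi$. Given $x(0)=x(t)=b$, the velocities $V_1=\dot x(0)$ and $V_2=\dot x(t)$ have means $\mu$ and $-\mu$, common variance $A$ and covariance $B$. Gaussian regression gives
\begin{equation}\label{reg}
\mu=b\,\theta'\tan\frac\theta2,\qquad A=\lambda-\theta'^2,\qquad B=\theta''\sin\theta .
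\end{equation}
Their correlation coefficient is $\chi=B/A\in(-1,1)$. The variables $S=(V_1+V_2)/2$ and $W=(V_1-V_2)/2$ are independent, and we define
\begin{equation}\label{G}
G(A,B,\mu^2)=\langle V_1^+V_2^+\rangle=\big\langle (S^2-W^2)^+\,\mathbf 1_{S>0}\big\rangle .
\end{equation}
The function $G$ is analytic for $A>|B|$ and homogeneous of degree one. Differentiation of the Gaussian density with respect to its covariance \cite{Price} yields
\[
G_A=\tfrac12\big\langle\delta(V_1)V_2^++V_1^+\delta(V_2)\big\rangle>0,\qquad G_B=\Prob(V_1>0,\,V_2>0)>0 .
\]
Moreover $G$ is nonincreasing in $\mu^2$, because $(S^2-W^2)^+$ is even and unimodal in $W$. Eq.(\ref{np}) now reads
\begin{equation}\label{ode}
n_2(t)=\N_{b,\lambda}(\theta,\theta',\theta''):=\frac{e^{-b^2/(1+\cos\theta)}}{2\pi}\;
G\Big(\frac{\lambda-\theta'^2}{\sin\theta},\;\theta'',\;b^2\theta'^2\,\frac{\tan^2(\theta/2)}{\sin\theta}\Big),
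\end{equation}
on the domain $|\theta''|\sin\theta<\lambda-\theta'^2$. As $\tan^2(\theta/2)/\sin\theta$ increases with $\theta$, we obtain
\begin{equation}\label{mono}
\frac{\partial\N}{\partial\theta''}>0\ \ \text{everywhere},\qquad \frac{\partial\N}{\partial\theta}<0\ \ \text{for }\theta<\frac\pi2 .
\end{equation}
Eqs.(\ref{reg})--(\ref{mono}) also hold for $b=0$.

\begin{lemma}
Let two models have the same $b$, $n_0$ and $n_2$.
\begin{itemize}
\item[(i)] If $\theta=\tilde\theta$ on some interval, then $r=\tilde r$.
\item[(ii)] Wherever $\theta<\tilde\theta\le\pi/2$ and $\theta'=\tilde\theta'$, one has $\tilde\theta''>\theta''$.
\end{itemize}
\end{lemma}

\begin{proof}
The two models share $\lambda$. By eq.(\ref{mono}), eq.(\ref{ode}) determines $\theta''$ uniquely, as a locally Lipschitz function of $(\theta,\theta')$. This gives (i).

Suppose in (ii) that $\tilde\theta''\le\theta''$. Lower $\tilde\theta$ to $\theta$, and then raise $\tilde\theta''$ to $\theta''$. This path stays in the domain and strictly increases $\N$, whereas $\N=n_2(t)$ at both ends.
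\end{proof}

If $r$ and $\tilde r$ are both nonnegative, then $\tilde\theta-\theta$ has neither a positive maximum nor a negative minimum. It vanishes at $0$ and at $\infty$, so $r=\tilde r$. For nonnegative correlations, then, the first two densities can miss only one number, the threshold $b$.

\section{Exact decoupling at third order}

The threshold can be read from the time asymmetry of $n_3$. Consider the rate of upcrossings at time $t\ne0$, given two upcrossings in immediate succession at time $0$:
\begin{equation}\label{m}
m(t)=\lim_{h\downarrow0}\frac{n_3(-h,h,t)}{n_2(2h)} .
\end{equation}

\begin{theorem}
For every model with $\lambda_6=\infty$ the limit in eq.(\ref{m}) exists, and, as an improper integral,
\begin{equation}\label{sumrule}
\int_0^\infty\big[m(-t)-m(t)\big]\,dt=\Phi(b)-\frac12 .
\end{equation}
Two such models with the same $n_1,n_2,n_3$ have the same $b$ and the same $r$. In particular they have the same $n_p$ for all $p$ and the same FPT law.
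\end{theorem}

Conditioning on crossings goes back to Kac and Slepian \cite{KS}, and divided differences are the usual tool for merging time points, see \textit{e.g.} \cite{AL}. We use both in the first step.

\begin{proof}
\emph{Step 1: a close pair of upcrossings acts as a tangency.} We claim that $m(t)$ is the upcrossing rate of $x$ under the condition
\begin{equation}\label{tang}
x(0)=b,\qquad \dot x(0)=0,\qquad\text{and also }\ \ddot x(0)=0\ \text{ if }\lambda_4<\infty .
\end{equation}
Put $e_0=(x(h)+x(-h))/2$ and $e_1=(x(h)-x(-h))/2h$, and form $S,W$ from $V_1=\dot x(-h)$, $V_2=\dot x(h)$. In $L^2(\Lambda)$ the variables $e_0$, $e_1$, $W$ and $S-e_1$ correspond to
\[
\cos\omega h,\qquad \frac{i\sin\omega h}{h},\qquad \omega\sin\omega h,\qquad i\Big(\omega\cos\omega h-\frac{\sin\omega h}{h}\Big).
\]
Orthonormalise them in this order to get $\xi_0,\dots,\xi_3$. Then $\xi_0\to x(0)$ and $\xi_1\to\dot x(0)/\sqrt\lambda$ strongly. Given $x(\pm h)=b$ we have $S=\sigma_S\xi_3$ and $W=\mu+\sigma_W\xi_2$, where $\sigma_S,\sigma_W$ are the conditional standard deviations and $\mu\sim b\lambda h$.

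The function representing $(S-e_1)/h^2$ tends to $-i\omega^3/3$ locally uniformly. Since $\lambda_6=\infty$, its norm diverges by Fatou's lemma. Hence $(S-e_1)/\|S-e_1\|$ tends weakly to zero. Its projection on $\xi_1$ therefore tends to zero, and by parity it is orthogonal to $\xi_0$ and $\xi_2$. So $\xi_3\to0$ weakly.

If $\lambda_4=\infty$, the same argument gives $\xi_2\to0$ weakly and $\sigma_W/h\to\infty$. If $\lambda_4<\infty$, put $k=\lambda_4-\lambda^2>0$. Dominated convergence then gives
\[
\xi_2\to-\frac{\ddot x(0)+\lambda x(0)}{\sqrt k}\ \ \text{strongly},\qquad \sigma_W\sim\sqrt k\,h,\qquad \sigma_S=o(h).
\]
In both cases $\alpha=\mu/\sigma_W$ stays bounded.

The ratio in eq.(\ref{m}) is the average of the upcrossing rate at $t$, given $x(\pm h)=b$ and $(\xi_2,\xi_3)$, with the weight
\[
\big(\varrho^2\xi_3^2-(\alpha+\xi_2)^2\big)^+\,\mathbf 1_{\xi_3>0}\,\varphi(\xi_2)\varphi(\xi_3),\qquad \varrho=\sigma_S/\sigma_W .
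\]
The mass of this weight is at least $c\min(\varrho^2,\varrho^3)$, and its integral against $\xi_2^2+\xi_3^2$ is at most $C\min(\varrho^2,\varrho^3)$. To see this, divide by $\varrho^2$ if $\varrho\ge1$, and rescale $\alpha+\xi_2$ by $\varrho$ if $\varrho\le1$. Thus the normalised weights have bounded second moments.

The covariances of $x(t)$ and $\dot x(t)$ with the $\xi_j$ converge, and the limiting conditional covariance matrix is nondegenerate. Hence the conditional rate is at most $C(1+|\xi_2|+|\xi_3|)$, and it converges locally uniformly in $(\xi_2,\xi_3)$. Its limit does not depend on $\xi_3$. If $\lambda_4=\infty$, it does not depend on $\xi_2$ either. If $\lambda_4<\infty$, then $\varrho\to0$, and the constraint $|\alpha+\xi_2|\le\varrho\xi_3$ forces $\xi_2\to-b\lambda/\sqrt k$ in probability. This is the condition $\ddot x(0)=0$, and the claim follows.

\emph{Step 2: the sum rule.} Let $\bar x(t)$ and $s^2(t)$ be the mean and variance of $x(t)$ under condition (\ref{tang}), and put $z=(b-\bar x)/s$. The condition is invariant under time reversal, so $m(-t)$ is the rate of \emph{down}crossings at $t$. Therefore
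\begin{equation}\label{flux}
m(-t)-m(t)=-\frac{\varphi(z)}{s}\,(\bar x'+s'z)=\frac{d}{dt}\Phi(z(t)),\qquad t>0 .
\end{equation}
Since $r,r',r''\to0$, we have $z(\infty)=b$. To find $z(0+)$ we introduce
\begin{equation}\label{K}
s_1^2=1-r^2-\frac{r'^2}{\lambda},\qquad K=\frac{\lambda^2s_1^2}{(1-r)^2}=\frac{\lambda A}{\tan^2(\theta/2)},\qquad \ell=\ln\tan\frac\theta2 .
\end{equation}
Here $s_1^2$ is the variance of $x(t)$ given $x(0)$ and $\dot x(0)$. From eq.(\ref{reg}),
\begin{equation}\label{lnK}
(\ln K)'=-2(1+\chi)\,\ell',\qquad \ell''=\frac{\chi A}{\sin^2\theta}-r\,\ell'^2,\qquad \ell'\sim\frac1t\quad(t\to0).
\end{equation}
Furthermore $K(0+)=k=\lambda_4-\lambda^2\in(0,\infty]$. For $\lambda_4<\infty$ this is a Taylor expansion. For $\lambda_4=\infty$ it follows from $s_1^2\ge\int(\cos\omega t-r)^2\Lambda(d\omega)$ and Fatou's lemma.

If $\lambda_4=\infty$, then $\bar x=br$ and $s=s_1$, so that
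\begin{equation}\label{z1}
z=b\lambda/\sqrt K .
\end{equation}
If $\lambda_4<\infty$, then $\bar x=br+b\lambda(r''+\lambda r)/k$ and $s^2=s_1^2-(r''+\lambda r)^2/k$. Put $E=K/k$ and $Y=(r-\chi)/(1+r)$. Then $r''+\lambda r=A(r-\chi)=(k/\lambda)(1-r)EY$, whence
\begin{equation}\label{z2}
z=\frac{b\lambda}{\sqrt k}\;\frac{1-EY}{\sqrt{E(1-EY^2)}} .
\end{equation}
In this case $E\to1$ as $t\to0$. Also $Y\to1$ and $\chi\to-1$, because $r''+\lambda r\sim kt^2/2$. By eq.(\ref{lnK}) and $\chi>-1$, both $E$ and $Y$ lie in $(0,1)$ for small $t$. Hence $z^2\le C(1-EY)$ there.

In both cases $z(0+)=0$. Integration of eq.(\ref{flux}) proves eq.(\ref{sumrule}), and shows that $m$ determines the whole function $z(t)$.

\emph{Step 3: uniqueness.} Two models with the same $n_1,n_2,n_3$ thus share $b$, $\lambda$ and $z$. Suppose that $r\ne\tilde r$. Take $t_1$ so small that on $(0,t_1]$ both angles are below $\pi/2$ and have positive derivatives.

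If $\tilde\theta-\theta$ vanished at some $t_2\in(0,t_1]$, Lemma 1(ii) would make it vanish on $[0,t_2]$, contrary to Lemma 1(i). So we may assume $\tilde\theta>\theta$ on $(0,t_1]$. We use the following fact.
\begin{quote}
$(*)$ If $w>0$ on $(0,t_1]$, $w(0+)=0$, and $w''>0$ wherever $w'=0$, then $w'>0$ on $(0,t_1]$.
\end{quote}
Indeed, if $w'(t_2)\le0$, the maximum of $w$ on $(0,t_2]$ is attained at a critical point, and every critical point is a strict local minimum.

By $(*)$ and Lemma 1(ii), $\tilde\theta'>\theta'$. Hence $\tilde A<A$, $\tilde K<K$ and $\tilde k\le k$. Write eq.(\ref{ode}) as
\[
2\pi n_2=e^{-b^2/(1+r)}\,\frac{A}{\sin\theta}\;G\Big(1,\chi,\frac{b^2\lambda\theta'^2}{K}\Big).
\]
For the second model the prefactors are smaller and the last argument is larger. Therefore $\tilde\chi>\chi$.

If $\tilde k=\infty$, then $k=\infty$, and eq.(\ref{z1}) gives $\tilde z>z$, a contradiction.

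If $\tilde k<\infty$, then $\int_0(1+\tilde\chi)\,dt/t<\infty$ by eq.(\ref{lnK}). The same follows for $\chi$, so $k<\infty$, and eq.(\ref{z2}) applies to both models. Shrink $t_1$ so that $\chi<\tilde\chi<0$ and $E,Y,\tilde E,\tilde Y\in(0,1)$. The function $\tilde\ell-\ell$ is positive and vanishes at $0+$. By eq.(\ref{lnK}), its second derivative is positive at its critical points. Thus $(*)$ gives $\tilde\ell'>\ell'$, and eq.(\ref{lnK}) then gives $\tilde E<E$. Also $\tilde Y<Y$, since $1-Y=(1+\chi)/(1+r)$.

The function $(1-EY)^2/[E(1-EY^2)]$ decreases strictly in each variable on $(0,1)^2$, because its logarithmic derivatives in $E$ and in $Y$ are
\[
-\frac1E-\frac{2Y}{1-EY}+\frac{Y^2}{1-EY^2}<0,\qquad -\frac{2E(1-Y)}{(1-EY)(1-EY^2)}<0 .
\]
Together with $\tilde k\le k$, this again gives the contradiction $\tilde z>z$.
\end{proof}

The result extends to a process released from a fixed position and velocity, as in the neuron model of \cite{VSS1}.

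\begin{corollary}
Within the models with $\lambda_6=\infty$, conditioned on $x(0)=x_0<b$ and $\dot x(0)=v_0$, the time-dependent densities $n_1,n_2,n_3$ determine $(r,b,x_0,v_0)$, and hence ${\cal F}(T)$.
\end{corollary}

\begin{proof}
Shifting all times to infinity gives the stationary densities, and so $r$ and $b$. Put $\zeta=(b-x_0r+v_0r'/\lambda)/s_1$, which is of order $1/s_1\to\infty$ as $t\to0$. Given also $x(t)=b$, the velocity has mean $O(\zeta)$ and bounded variance. Hence $n_1(t)\le C\zeta^2\varphi(\zeta)$ for small $t$.

Suppose two different initial conditions give the same $n_1$. Since $s_1=O(t)$, we may label them so that $\zeta\ge\tilde\zeta+c$ for small $t$. Choose $t_j\to0$ such that $\zeta(t_j)$ is the minimum of $\zeta$ on $(0,t_j]$. At these times
\[
\Phi(-\tilde\zeta)=\Prob\big(\tilde x(t_j)>b\big)\le\int_0^{t_j}n_1\,dt\le C\zeta^2\varphi(\zeta).
\]
For large $\zeta$ this is incompatible with $\tilde\zeta\le\zeta-c$.
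\end{proof}

\section{Noise driven harmonic oscillator}

We now turn to the stationary solution of
\[
\dot x=v,\qquad \dot v=-\gamma v-\omega_0^2x+\eta(t),
\]
with $\omega_0=1$. For white noise, $\langle\eta(t)\eta(0)\rangle=2D\delta(t)$, the normalised threshold is $b=x_b\sqrt{\gamma/D}$. The correlation function solves $r''+\gamma r'+r=0$ for $t>0$, and the spectral density is
\[
f(\omega)=\frac{\gamma/\pi}{(1-\omega^2)^2+\gamma^2\omega^2}.
\]
Thus $\lambda_4=\infty$. Ornstein--Uhlenbeck noise adds a factor proportional to $(1+\tau^2\omega^2)^{-1}$, so that $\lambda_4<\infty=\lambda_6$. Theorem 1 covers both cases.

Call two models \emph{twins} if they have the same $n_0$ and the same $n_2(t)$ for all $t>0$.

\begin{theorem}
Fix $b>0$. There is a set $\Gamma_b\subset(0,2)$ without accumulation points in $(0,\infty)$ such that the following holds for the white noise oscillator with $\gamma\notin\Gamma_b$. For every $\beta$ close to $b$ it has a twin $(r_\beta,\beta)$. The spectral densities of these twins satisfy $f_\beta/f\to1$, uniformly in $\omega$, as $\beta\to b$.
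\end{theorem}

Each twin is therefore the same oscillator, driven by Gaussian noise with an almost flat spectrum. By Theorem 1, different twins have different $n_3$. Their FPT laws also differ. For a stationary start below the threshold, passage before time $T$ has probability $n_0T/\Phi(\beta)+o(T)$ as $T\to0$.

We carry out the construction in a form that will be used again in Section 5. Let $b\ge0$, and let $r$ be a decaying correlation function that is analytic on $[0,\infty)$, with
\[
r=1-\tfrac12\lambda t^2+at^3+O(t^4),\qquad a>0 .
\]
Let $n_0$ and $n_2$ be its densities at level $b$. Put $\lambda_\beta=\lambda e^{\beta^2-b^2}$, which keeps the Rice frequency fixed, and $a_\beta=ae^{\beta^2-b^2}$. We must solve
\begin{equation}\label{twin}
\N_{\beta,\lambda_\beta}(\tilde\theta,\tilde\theta',\tilde\theta'')=n_2(t),\qquad 0<t<\infty,
\end{equation}
in such a way that $\tilde r=\cos\tilde\theta$ decays and is positive definite. The equation is singular at $t=0$, and this supplies a free parameter.

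\begin{lemma}[Short lags]
Let $\nu=3\sqrt3/\pi-1\approx0.654$. For $(\varepsilon,\beta)$ near $(0,b)$, eq.(\ref{twin}) has a solution on a fixed interval $(0,t_*]$ with
\begin{equation}\label{local}
\tilde r=1-\tfrac12\lambda_\beta t^2+a_\beta t^3+\varepsilon\,t^{3+\nu}+O(t^4),\qquad \tilde r'''(0+)=6a_\beta,\qquad \tilde r''''=O(t^{-1/2}),
\end{equation}
uniformly in the parameters. It equals $r$ at $(0,b)$. It is analytic in $\varepsilon$, in $\beta$, and in any parameter on which $r$ depends analytically.
\end{lemma}

\begin{proof}
Put $\tilde r=1-\frac12\lambda_\beta t^2+t^3y$ and ${\cal D}=t\,d/dt$. The quantities $A/t$, $B/t$, $\mu^2/t$ and $(\sin\tilde\theta)/t$ are analytic in $(t,y,{\cal D}y,{\cal D}^2y,\beta)$. At $t=0$ they equal
\[
4y+2{\cal D}y,\qquad -(2y+3{\cal D}y+{\cal D}^2y),\qquad 0,\qquad \sqrt{\lambda_\beta}.
\]
By homogeneity of $G$, both sides of eq.(\ref{twin}) are analytic at $t=0$. At $t=0$ the equation holds for $y=a_\beta$, ${\cal D}y={\cal D}^2y=0$, where $B/A=-1/2$. From
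\[
2\pi G(A,B,0)=\sqrt{A^2-B^2}+B\arccos(-B/A)
\]
we find at this point $2G_A/G_B=\sqrt3/(\pi/3)=\nu+1$. Solving for ${\cal D}^2y$ and writing $u=y-a_\beta$, we obtain
\[
({\cal D}+2)({\cal D}-\nu)u=J(t,u,{\cal D}u,\beta),\qquad J=O\big(|t|+|u|^2+|{\cal D}u|^2\big),
\]
with $J$ analytic. Consider the integral equation
\[
u(t)=\varepsilon t^\nu+\frac1{\nu+2}\int_0^t\Big[\Big(\frac t{t'}\Big)^{\nu}-\Big(\frac t{t'}\Big)^{-2}\Big]\,J\,\frac{dt'}{t'}
\]
on the unit ball of the norm $\sup_{t\le t_*}t^{-1/2}(|u|+|{\cal D}u|)$. On this ball $J=O(t')$, and $J$ changes by at most $Ct'$ times the norm of a change in $u$. Since $\frac12<\nu<1$, the integral and its ${\cal D}$-derivative are $O(t)$, and the map is a contraction for small $t_*$. This holds for complex parameters too, so the fixed point is analytic in them.

The differential equation gives ${\cal D}^ju=O(t^{1/2})$ for $j\le4$, which proves eq.(\ref{local}). For $r$ itself $u=O(t)$, so it solves the integral equation with $\varepsilon=0$.
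\end{proof}

We use $\varepsilon$ to make the solution decay. Put $\psi=\arcsin r=\pi/2-\theta$ and $g(t)=\ln(n_2(t)/n_0^2)$. When $\tilde\psi$, $\tilde\psi'$ and $g$ are small, eq.(\ref{twin}) takes the form
\begin{equation}\label{H}
\tilde\psi''=H(\tilde\psi,\tilde\psi',g;\beta).
\end{equation}
Here $H$ is analytic and even in its second argument. Differentiation of eq.(\ref{ode}) shows that
\begin{equation}\label{Hpsi}
\partial H/\partial\tilde\psi=\beta^2P_1+\tilde\psi P_2,
\end{equation}
with $P_1,P_2$ positive and continuous. Setting the derivatives to zero in eq.(\ref{ode}) gives
\begin{equation}\label{q}
H\big(u,0,q_\beta(u);\beta\big)=0,\qquad q_\beta(u)=-\ln\cos u+\frac{\beta^2\sin u}{1+\sin u}.
\end{equation}

Let $w=\partial\tilde\psi/\partial\varepsilon$ at $(\varepsilon,\beta)=(0,b)$. It solves the linearisation of eq.(\ref{twin}),
\begin{equation}\label{lin}
w''=U_0(t)\,w+V_0(t)\,w',\qquad 0<t<\infty .
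\end{equation}
As $t\to0$ we have $w\sim t^{2+\nu}/\sqrt\lambda$ and $w'>0$. We call the pair $(r,b)$ \emph{nondegenerate} if $ww'>0$ at arbitrarily large times. If $r>0$ everywhere, then $U_0>0$ by eq.(\ref{mono}). In that case $w$ and $w'$ stay positive, and $(r,b)$ is nondegenerate.

\begin{lemma}[Long lags]
Let $(r,b)$ be nondegenerate, with $r^{(j)}=O(t^{-3/2})$ for $1\le j\le4$. Let $\rho_\beta(t)$ be smooth in $(\beta,t)$ for $\beta$ near $b$ and large $t$, with $\rho_b=\psi$. Assume that as $t\to\infty$, uniformly in $\beta$,
\[
\rho_\beta\to0,\qquad \rho_\beta',\,\rho_\beta''=O(t^{-3/2}),\qquad \Sigma_\beta:=H(\rho_\beta,\rho_\beta',g;\beta)-\rho_\beta''=O(t^{-11/4}).
\]
If $b=0$, assume also that $\rho_\beta\ge0$ and $\beta^2+\rho_\beta\ge ct^{-3/4}$.

Then for every $\beta$ near $b$ one of the solutions (\ref{local}) extends to a solution $r_\beta=\sin\psi_\beta$ on $(0,\infty)$, with $\psi_\beta-\rho_\beta=O(t^{-3/2})$ uniformly in $\beta$. As $\beta\to b$, $r_\beta\to r$ pointwise and
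\begin{equation}\label{spec}
\sup_{\omega\ne0}\,(\omega^2+\omega^4)\,|f_\beta(\omega)-f(\omega)|\to0,
\end{equation}
where $f_\beta(\omega)=\pi^{-1}\int_0^\infty r_\beta\cos\omega t\,dt$, and $f$ is defined likewise from $r$.
\end{lemma}

\begin{proof}
We use a shooting argument of Wa\.zewski type \cite{Hart}. The deviation $\Delta=\tilde\psi-\rho_\beta$ satisfies
\[
\Delta''=U\Delta+V\Delta'+\Sigma_\beta ,
\]
where $U$ and $V$ are averages of the partial derivatives of $H$ in its first two arguments. Let $\bar U$ bound $|\partial H/\partial\tilde\psi|$ near the origin, and put $N=4(\bar U+3)$. Consider the funnel
\[
|\Delta|\le t^{-3/2},\qquad |\Delta'-\Delta|\le Nt^{-3/2},\qquad t\ge t_0 .
\]
For large $t_0$, eq.(\ref{Hpsi}) and the evenness of $H$ give $ct^{-3/4}\le U\le\bar U$ and $|V|\le\frac12$ in the funnel. Also $|\Sigma_\beta|\le t^{-3/2}$.

No solution leaves by violating the second constraint. Indeed,
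\[
(\Delta'-\Delta)'=(V-1)(\Delta'-\Delta)+(U+V-1)\Delta+\Sigma_\beta ,
\]
so on that boundary $|\Delta'-\Delta|'\le-\frac14Nt^{-3/2}<(Nt^{-3/2})'$ for $t>6$.

A solution that reaches $\Delta=\pm t^{-3/2}$ from inside crosses it transversally. At a tangency we would have $(|\Delta|-t^{-3/2})''\ge ct^{-9/4}-O(t^{-5/2})>0$, which is impossible at a first contact. Leaving through the top and leaving through the bottom are therefore disjoint open conditions on $(\varepsilon,\beta)$.

Choose $t_0$ large with $w(t_0)w'(t_0)>0$. For $|\varepsilon|\le\varepsilon_0$ small and $\beta$ near $b$, the solution exists up to $t_0$ and is then inside the funnel. Take $\beta=b$, so that $\Sigma_b=0$, and $\varepsilon=\pm\varepsilon_0$. Then $\Delta\Delta'>0$ at $t_0$, and the two values of $\Delta$ have opposite signs. As $U>0$, $|\Delta|$ keeps increasing, so these two solutions leave through opposite sides.

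This persists for $\beta$ near $b$. Since $[-\varepsilon_0,\varepsilon_0]$ is connected, it contains a value $\varepsilon(\beta)$ whose solution never leaves. As $\varepsilon_0$ may be arbitrarily small, we can take $\varepsilon(\beta)\to0$ as $\beta\to b$.

Consequently $r_\beta\to r$ in $C^4$ on compact subsets of $(0,\infty)$. Eq.(\ref{H}) and its first two derivatives give $r_\beta^{(j)}=O(t^{-3/2})$ for $1\le j\le4$, uniformly in $\beta$. By eq.(\ref{local}) and dominated convergence, $r_\beta''\to r''$ and $r_\beta''''\to r''''$ in $L^1(0,\infty)$. Eq.(\ref{spec}) now follows from the identities
\[
\pi\omega^2f_\beta=-\int_0^\infty r_\beta''\cos\omega t\,dt,\qquad \pi\omega^4f_\beta=6a_\beta+\int_0^\infty r_\beta''''\cos\omega t\,dt. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2]
Here $\lambda=1$ and $a=\gamma/6$. We first check nondegeneracy. The function $r$ is entire in $(t,\gamma)$. It decays exponentially together with its derivatives, uniformly for complex $\gamma$ near any positive value. Hence in eq.(\ref{lin}) we have $U_0\to\sigma^2=2b^2/\pi$ and $V_0\to0$ exponentially fast. For large $t$, iteration of
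\[
w_-(t)=e^{-\sigma t}+\frac1\sigma\int_t^\infty\sinh\sigma(t'-t)\,\big[(U_0-\sigma^2)w_-+V_0w_-'\big]\,dt'
\]
gives a decaying solution, which is analytic in $\gamma$. Every solution independent of $w_-$ has logarithmic derivative tending to $\sigma>0$ \cite[Ch.~X]{Hart}.

So the oscillator is nondegenerate whenever the Wronskian of $w$ and $w_-$ at $t=1$ is nonzero. By Lemma 2 this Wronskian is analytic in $\gamma\in(0,\infty)$. It does not vanish for $\gamma\ge2$, because then $r>0$ and $w$ is positive and increasing. Its zeros form the required set $\Gamma_b$.

For $\gamma\notin\Gamma_b$ apply Lemma 3 with $\rho_\beta=\psi$. Since $H(0,0,0;\beta)=0$, the term $\Sigma_\beta$ is exponentially small. We now have $r_\beta=O(t^{-3/2})$ uniformly, so $r_\beta\to r$ in $L^1$ as well. With eq.(\ref{spec}) this gives $(1+\omega^4)|f_\beta-f|\to0$ uniformly, that is, $f_\beta/f\to1$.

Thus $f_\beta$ is positive and $O(\omega^{-4})$. By Fourier inversion $r_\beta(|t|)$ is the correlation function of a Gaussian process with $C^1$ paths. By eq.(\ref{twin}) and the choice of $\lambda_\beta$, it is a twin.
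\end{proof}

\section{Decay of the survival probability}

It remains to see how different twins can be at long times. Let $Q(T)$ be the probability of no upcrossing in $[0,T]$, which is the quantity that decoupling formulas approximate. Let $Q_0(T)\le Q(T)$ be the probability of staying below the threshold throughout $[0,T]$. The decrement of either lies between
\[
\kappa^-=\liminf_{T\to\infty}\frac{-\ln Q(T)}T\qquad\text{and}\qquad \kappa^+=\limsup_{T\to\infty}\frac{-\ln Q_0(T)}T .
\]

\begin{theorem}
There is a family of mutual twins $(r_\beta,\beta)$, $0<\beta<\beta_0$, with $r_\beta$ and $R$ integrable, such that $\kappa_\beta^->0$ for every $\beta$, while $\kappa_\beta^+\to0$ as $\beta\to0$.
\end{theorem}

Hence there are twins whose decrements differ by an arbitrarily large factor. It is known that nonsummable correlations make persistence slower than exponential \cite{DM}. We approach such a process while keeping $n_0$ and $n_2$ fixed.

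\begin{proof}
\emph{Construction.} Take $b=0$ and
\[
r(t)=\big\langle(1+\Omega t)e^{-\Omega t}\big\rangle=\big(1+\tfrac74t\big)(1+t)^{-7/4},\qquad t\ge0,
\]
where $\Omega$ has the Gamma distribution with shape $3/4$ and scale $1$. This is a mixture of critically damped oscillators. It has $a>0$ and
\[
f(\omega)=\Big\langle\frac{2\Omega^3}{\pi(\Omega^2+\omega^2)^2}\Big\rangle\ge\frac{c}{1+\omega^4}.
\]
It is nondegenerate because $r>0$. For large $t$, the functions $\psi$, $-\psi'$ and $\psi''$ are positive and of exact order $t^{-3/4}$, $t^{-7/4}$ and $t^{-11/4}$. By eq.(\ref{ode}),
\begin{equation}\label{g}
g=q_0(\psi)+O(\psi'^2+|\psi''|)=q_0(\psi)+O(t^{-11/4}).
\end{equation}
Thus $R=1-e^g=O(t^{-3/2})$. It is bounded near $t=0$, so it is integrable.

Define $\rho_\beta\in(0,\psi]$ by $q_\beta(\rho_\beta)=q_0(\psi)$. Let $o(1)$ denote terms that are small when $t$ is large and $\beta$ is small. On $[0,\psi]$ we have $q_\beta''=1+o(1)$, and $q_\beta(0)=0\le q_\beta'(0)$. Therefore
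\[
q_\beta'(\rho_\beta)^2\ge(2-o(1))\,q_\beta(\rho_\beta)=(1-o(1))\,\psi^2 .
\]
Since $q_\beta'(\rho_\beta)\le C(\beta^2+\rho_\beta)$, this gives $\beta^2+\rho_\beta\ge ct^{-3/4}$. Differentiating the definition once, it also gives $|\rho_\beta'|\le(1+o(1))|\psi'|$. Differentiating twice,
\[
q_\beta'(\rho_\beta)\,\rho_\beta''=q_0'(\psi)\psi''+q_0''(\psi)\psi'^2-q_\beta''(\rho_\beta)\rho_\beta'^2 .
\]
The right-hand side is $O(t^{-7/2})$, and it is at least $\psi\psi''-o(1)\psi'^2>0$. Hence
\begin{equation}\label{convex}
0<\rho_\beta''\le Ct^{-11/4}.
\end{equation}
By eqs.(\ref{q}), (\ref{g}) and (\ref{convex}), $\Sigma_\beta=O(t^{-11/4})$. Lemma 3 now provides $r_\beta$. For $\beta>0$ it is integrable, because $\rho_\beta\le Cq_0(\psi)/\beta^2=O(t^{-3/2})$. In particular $f_\beta$ is continuous.

\emph{Positive definiteness.} For any fixed $\omega_1>0$, eq.(\ref{spec}) gives $f_\beta/f\to1$ uniformly on $|\omega|\ge\omega_1$.

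For the low frequencies, continue $\rho_\beta$ to $[0,t_0]$ along its tangent at $t_0$. The $L^1$ norm of $r_\beta-\rho_\beta$ is bounded uniformly in $\beta$. For $|\omega|\le\omega_1<1/t_0$, two integrations by parts and eq.(\ref{convex}) give
\[
\pi f_\beta(\omega)\ge\int_{t_0}^\infty\rho_\beta''\,\frac{1-\cos\omega t}{\omega^2}\,dt-C\ge\frac14\int_{t_0}^{1/\omega_1}t^2\rho_\beta''\,dt-C .
\]
As $\beta\to0$ the last integral tends to $\int_{t_0}^{1/\omega_1}t^2\psi''\,dt$, which grows like $\omega_1^{-1/4}$.

Choosing $\omega_1$ small, we see that $f_\beta>0$ everywhere for small $\beta>0$. Also $f_\beta=O(\omega^{-4})$. So the pairs $(r_\beta,\beta)$ are models, and they are mutual twins. Since $\omega_1$ is arbitrary, the same bound shows that
\begin{equation}\label{I}
I_\beta:=\int_{-\infty}^\infty r_\beta\,dt=2\pi f_\beta(0)\to\infty\qquad(\beta\to0).
\end{equation}

\emph{Each decrement is positive.} Take $\beta_0$ with $\Phi(\beta_0)\le2/3$, and fix $\beta<\beta_0$. Since $r_\beta=O(t^{-3/2})$, there is a step $h$ with $\sum_{j\ne0}|r_\beta(jh)|\le1/4$. Sample $x$ at the $n=\lfloor T/h\rfloor+1$ points $jh\in[0,T]$. The covariance matrix of the samples has its eigenvalues in $[3/4,5/4]$. Their density is thus at most $(5/3)^{n/2}$ times that of independent centred normal variables of variance $5/4$.

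Without an upcrossing, the samples lie above $\beta$ up to some index and below $\beta$ afterwards. There are $n+1$ such patterns, so
\[
Q(T)\le(n+1)\,(5/3)^{n/2}(2/3)^n=(n+1)\,(20/27)^{n/2}.
\]
Hence $\kappa_\beta^->0$.

\emph{The decrements tend to zero.} We use two known inequalities for a centred Gaussian process and closed symmetric convex sets of paths ${\cal K},{\cal K}'$. The first is the shift inequality $\Prob(y+{\cal K})\ge e^{-\|y\|^2/2}\,\Prob({\cal K})$, where $\|y\|$ is the Cameron--Martin norm \cite{LS}. The second is the correlation inequality $\Prob({\cal K}\cap{\cal K}')\ge\Prob({\cal K})\Prob({\cal K}')$ \cite{Royen}.

Fix a large $M$, and choose $L$ with $\int_{|t|>L}|r_\beta|\,dt<I_\beta/2$. The function
\[
y(t)=-\frac{2M}{I_\beta}\int_{-L}^{T+L}r_\beta(t-t')\,dt'
\]
is at most $-M$ on $[0,T]$, and $\|y\|^2=4M^2T/I_\beta+o(T)$. Let ${\cal K}$ be the set of paths with $|x|\le M$ on $[0,T]$. All paths in $y+{\cal K}$ stay below $\beta$.

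Since $\langle\sup_{[0,1]}|x|\rangle\le1+\sqrt{\lambda_\beta}$, Markov's inequality and the correlation inequality give
\[
\Prob({\cal K})\ge\Big(1-\frac{1+\sqrt{\lambda_\beta}}{M}\Big)^{\lceil T\rceil}.
\]
The shift inequality then yields
\[
\kappa_\beta^+\le\frac{2M^2}{I_\beta}-\ln\Big(1-\frac{1+\sqrt{\lambda_\beta}}{M}\Big).
\]
Let $\beta\to0$, using eq.(\ref{I}), and then let $M\to\infty$.
\end{proof}

\section{Conclusions}

For stationary Gaussian models with decaying correlations, a threshold above the mean and $\lambda_6=\infty$, the hierarchy of upcrossing densities closes exactly at third order, and no earlier. The excess of upcrossings before a close pair over those after it gives the threshold through eq.(\ref{sumrule}). The correlation function is then fixed as well. The Rice frequency and the pair density can leave the threshold undetermined, even for the white noise oscillator. No formula built from these two gives the decrement within a constant factor for all models of this class.

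Theorem 3 uses low thresholds and slowly decaying correlations, so it does not conflict with the accuracy found in \cite{VSS1} when relaxation is fast compared with the interval between upcrossings. We have not treated third order closure for $\lambda_6<\infty$ or for $b=0$, and we do not know whether the set $\Gamma_b$ is empty. Our counterexamples concern stationary densities. Whether the transient parts of $n_1$ and $n_2$ after a reset can replace $n_3$ remains open.

\end{document}
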